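# Certified near-global solution of truncated Huber loss SVM for data from Lipschitz generators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Truncated Huber loss; Global optimality; Working set; Generative model; Sum of squares

## Abstract

The support vector machine with truncated Huber loss ($L_{th}$-SVM) is designed to resist outliers. Its known solvers guarantee at best a local minimizer, and on worst-case data its global minimum is NP-hard to approximate. We give a polynomial-time algorithm that returns a classifier together with a lower bound on the global minimum, for linear and polynomial kernels. The bound is valid on every dataset. We prove that the objective value matches it up to a polylogarithmic factor and a small additive term whenever the features come from an unknown Lipschitz generator, such as a neural network of any size, with output noise proportional to its Lipschitz constant. All labels and an $\varepsilon$ fraction of the feature vectors may be adversarial, and the factor does not depend on the dimension. Consequently, polynomial threshold functions are properly learnable over this nonparametric class with error $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$. The main step shows that every sufficiently large subset of such data contains a working set on which polynomials are certifiably hypercontractive.

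## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] balances the norm of a classifier against its training loss. We study binary classification from examples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]:=\{1,\dots,m\}$.

Fix a degree $D\ge1$. Let $\phi(x)\in\mathbb R^N$ list the monomials of degree at most $D$, with the constant $1$ last. For $\theta=(w;b)\in\mathbb R^N$, put $f_\theta(x):=\langle\theta,\phi(x)\rangle$. The linear SVM has $D=1$, and $D>1$ gives a polynomial kernel.

Convex losses can be badly misled by a few outliers [3]. Wang and Shao [2] therefore proposed the truncated Huber loss

$$
\ell_{th}(t)=\begin{cases}0,&t<0,\\ t^2/(2\delta),&0\le t<\delta,\\ \min\{t-\delta/2,\,1\},&t\ge\delta,\end{cases}\qquad \delta\in(0,2).
$$

For $\gamma>0$, the $L_{th}$-SVM is

$$
F^*:=\inf_\theta F(\theta),\qquad F(\theta):=\tfrac12\|w\|^2+\gamma\sum_{i=1}^m\ell_{th}\big(1-y_if_\theta(x_i)\big).\tag{1}
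$$

For $D=1$, they showed that if their algorithm converges, its limit is a local minimizer. This says little about accuracy, since the constant classifier $(w;b)=(0;2)$ is a local minimizer on every dataset. Robustness requires an objective value close to $F^*$.

For large $\gamma$, approximating $F^*$ amounts to approximating the least number of training errors, which is NP-hard within every constant factor [4]. We ask on which data (1) can nevertheless be solved nearly globally.

### 1.1. Generative data

**Definition 1.1** (*Source*). Let $z$ and $g$ be independent standard Gaussian vectors of any dimensions, and let $\Psi$ be $\lambda$-Lipschitz for the Euclidean norms. A *$\lambda$-source* is a random vector $\xi$ each of whose coordinates is of one of two types:

- *real:* $\xi_i=\Psi_i(z)+g_i$;
- *binary:* $\xi_i=\mathrm{sign}(\Psi_i(z)+g_i)$, where $\sup|\Psi_i|\le\lambda$.

The class $\mathcal G(\lambda,r,\Delta)$ consists of the probability measures $\nu$ on $\mathbb R^n$ with $\nu\le e^\Delta\,\mathrm{law}(P(\xi))$, for some $\lambda$-source $\xi$ and some polynomial map $P$ of degree at most $r$.

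The parameter $\Delta\ge0$ allows arbitrary selection bias, such as conditioning on an event of probability $e^{-\Delta}$.

**Definition 1.2** (*Corrupted generative data*). Split $[m]$ into $k$ groups. Draw all feature vectors independently, using one law from $\mathcal G(\lambda,r,\Delta)$ for each group. An adversary inspects them, replaces at most $\varepsilon m$ of them, and chooses all $m$ labels.

Throughout, $L:=2+\Delta+\ln(k/\varepsilon)$. The symbol $C_0$ denotes absolute constants, and $C$ denotes constants depending only on $D,r,\lambda$.

### 1.2. Contributions

(C1) We prove that every sufficiently large subset of a generative sample contains a *spread* working set, whose average constraint cannot be falsified by a few outliers. See Theorems 3.1 and 3.2.

(C2) We give a polynomial-time algorithm that returns $\hat\theta$ and a number $F_{\rm low}\le F^*$ on every dataset. On corrupted generative data of polynomial size,

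$$
F(\hat\theta)\le kL^C F_{\rm low}+9\gamma\varepsilon m .
$$

See Theorem 4.1. The algorithm is given no information about the generator or about $\varepsilon$.

(C3) We deduce that degree-$D$ threshold functions are properly learnable with error $kL^C(\mathrm{opt}+\varepsilon)$ under adversarial contamination. See Corollary 4.1.

### 1.3. Organization

Section 2 reviews earlier work. Section 3 establishes the existence of spread working sets, and Section 4 turns them into an algorithm. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2. Related work

Earlier results fall into two groups, according to the kind of guarantee.

- The first group studies nonconvex SVM objectives through stationarity and local optimality [2,5–7]. These guarantees do not compare the computed value with $F^*$.
- The second group bounds the classification error under a distributional assumption. For halfspaces, error linear or nearly linear in the noise rate is known for Gaussian and log-concave features [8–11] and for the hypercube [13], improving on [12]. For degree $D\ge2$, the closest result is that of Diakonikolas, Kane, Kontonis, Liu and Zarifis [14]. They obtain error $O_{c,D}(\mathrm{opt}^{1-c})$ for standard Gaussian features with an improper classifier, and ask whether $\widetilde O(\mathrm{opt})$ is possible. Broad classes of smoothed distributions are treated in [15], in time exponential in a power of $1/\varepsilon$.

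Corollary 4.1 gives the bound asked for in [14], and gives it for every Lipschitz generator. Such distributions need not be log-concave or have independent coordinates. For halfspaces in the special cases above, the earlier approximation factors are better than ours.

We borrow several tools. Cuts from averaged counterexamples go back to [16,17], determinant arguments for outlier removal to [16,18], and filtering to [19]. Sum-of-squares hypercontractivity comes from [20,21], and its use in robust estimation is developed in [22–24]. Our random sections adapt the subcube sampling of [25], and the passage to samples follows the minimax proof of the dense model theorem [26].

The main new ingredient is Lemma 3.5. It uses a tensor power and a Dirichlet form to carry a sum-of-squares inequality through a nonpolynomial generator, on an arbitrary small set.

## 3. Spread working sets of $L_{th}$-SVM

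We write $\mu$ for the law of a $\lambda$-source and $\mu_z$ for its law given $z$. After adding an unused real coordinate, we may assume that $\mu$ has no atoms. Functions of $x$ are regarded as functions of $\xi$ through $x=P(\xi)$.

The symbol $\mathbb E_U$ denotes the average over a set $U$. We write $\mathrm{poly}(q)$ for a quantity bounded by $q^C$, and $q_0$ for a sufficiently large constant depending on $D,r,\lambda$.

### 3.1. Spread sets

Regard $p(x):=\langle\theta,\phi(x)\rangle$ as a linear form in the indeterminate $\theta$.

**Definition 3.1** (*Pseudo-expectation* [20]). A pseudo-expectation is a linear functional $\Lambda$ on forms of degree 8 in $\theta$ such that $\Lambda(Q^2)\ge0$ for all quartic forms $Q$. We impose no normalization.

Evaluation at a point is an example. Each $\Lambda$ gives a semi-inner product $\langle Q,Q'\rangle:=\Lambda(QQ')$ on quartic forms. Define

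$$
u(x):=p(x)^4,\qquad \kappa(x,x'):=\langle u(x),u(x')\rangle\ge0 .
$$

Since products of sums of squares are sums of squares,

$$
\|Q\|\le\|Q'\|\quad\text{whenever $Q$ and $Q'-Q$ are sums of squares.}\tag{2}
$$

**Definition 3.2** (*Spread set*). A nonempty set $J\subseteq[m]$ is *$\sigma$-spread* if, for every $\Lambda$,

$$
\sigma\sum_{i\in J}\kappa(x_i,x_i)\le\sum_{i,j\in J}\kappa(x_i,x_j).
$$

Evaluation at the constant polynomial shows that $\sigma\le|J|$.

**Lemma 3.1** (*Valid cut*). *Let $J$ be $\sigma$-spread. If a polynomial $f$ of degree at most $D$ has $f(x_i)<0$ for at most $\sigma/4$ indices $i\in J$, then $\sum_{i\in J}f(x_i)\ge0$.*

### 3.2. Random sections and flat subsets

Given $z$, call two samples of $\mu_z$ *$\rho$-correlated* if their coordinate pairs are independent, real coordinates are jointly Gaussian with correlation $\rho$, and binary coordinates are copied with probability $\rho$ and redrawn otherwise. Put $\alpha:=e^{-\lambda^2}/10$.

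**Lemma 3.2** (*Random section*). *For each integer $q\ge q_0$ there are a finite set $\mathcal C$ with $|\mathcal C|\ge e^{3q}$, vectors $\psi(a)\in\{0,1\}^d$ with $d=\mathrm{poly}(q)$, and random points $\xi(a)$, $a\in\mathcal C$, with the following properties.*

*(i) In every realization, each polynomial of degree at most $4Dr$, evaluated at $\xi(a)$, is a linear function of $\psi(a)$.*

*(ii) Given $z$, any two of the points are $\rho$-correlated samples of $\mu_z$, for some $\rho\in[0,\alpha]$.*

*(iii) Each set $B$ with $\mu(B)\ge e^{-q}/2$ contains some $\xi(a)$ with probability at least $1/18$.*

**Lemma 3.3** (*Flat subset*). *Let $q_1\ge q_0$ be an integer and let $\mu(\Omega)\ge e^{-q_1/2}$. There is $U\subseteq\Omega$ with $\mu(U)\ge\mu(\Omega)/2$ such that*

$$
\|1_UQ\|_{L^q(\mu)}\le\mathrm{poly}(q)\,\mathbb E_UQ\tag{3}
$$

*for all integers $q\ge q_1$ and all sums $Q$ of squares of polynomials in $\xi$ of degree at most $2Dr$.*

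### 3.3. Decorrelation

Lemma 3.3 controls actual polynomials. An efficient algorithm must also control pseudo-expectations, which is the purpose of the next two lemmas.

**Lemma 3.4** (*Tensorized expansion*). *Let $\omega$ be standard Gaussian, let $\omega'$ be a $\frac12$-correlated copy, and let $\omega''$ be an independent copy. Let $l(\omega)$ be a measurable family of linear forms in $\theta$ with $\Lambda(l(\omega)^8)\le1$. Put $c(\omega,\omega'):=\Lambda(l(\omega)^4l(\omega')^4)$. Then, for all integers $q\ge1$,*

$$
\mathbb E\,c(\omega,\omega')^q\le\big(\mathbb E\,c(\omega,\omega'')^q\big)^{1/4}.
$$

**Lemma 3.5** (*Decorrelation*). *Let $q\ge q_0$ be an integer. Suppose that $\mu(S)\ge e^{-q}$ and $\kappa(\xi,\xi)>0$ on $S$. Define $\hat\kappa(\xi,\xi'):=\kappa(\xi,\xi')/\sqrt{\kappa(\xi,\xi)\kappa(\xi',\xi')}$ on $S\times S$, and $\hat\kappa:=0$ elsewhere. Then*

$$
\|\hat\kappa\|_{L^q(\mu\otimes\mu)}\ge1/\mathrm{poly}(q).
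$$

### 3.4. Existence of spread working sets

**Theorem 3.1** (*Population form*). *The set $U$ of Lemma 3.3 satisfies, for every $\Lambda$,*

$$
\mathbb E_U\,\kappa(\xi,\xi)\le A\;\mathbb E_{U\times U}\,\kappa(\xi,\xi'),\qquad A=\mathrm{poly}(q_1).\tag{4}
$$

**Theorem 3.2** (*Sample form*). *Let $x_1,\dots,x_m$ be independent with law $\nu\in\mathcal G(\lambda,r,\Delta)$, and let $\varepsilon,\zeta\in(0,1)$. Put $A=(2+\Delta+\ln(1/\varepsilon))^C$, and suppose that $m\ge(NA/\varepsilon)^{C_0}\ln(2/\zeta)$. With probability at least $1-\zeta$, every $S\subseteq[m]$ with $|S|\ge\varepsilon m$ contains a set that is $|S|/(128A)$-spread.*

The statement holds for all subsets at once, which is why the labels may be adversarial. For the linear model of [2], the dependence on $\lambda$ is polynomial.

**Proposition 3.1** (*Linear case*). *If $D=r=1$ and all source coordinates are real, then (4) holds with $A=((1+\lambda)q_1)^{C_0}$ and $q_0=O(\ln(2+\lambda))$.*

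## 4. Polynomial-time algorithm

A single margin violation may be an outlier, so it does not give a valid cutting plane. We instead average the violated constraints over a spread working set.

### 4.1. Working set selection

The procedure $\mathrm{Select}(V,\sigma)$ starts from $J=V$ and repeats the following steps. It *fails* if $J$ becomes empty.

(i) **Normalizing.** Choose a surjective linear map $\theta\mapsto\theta'$ with $\sum_{i\in J}p(x_i)^2=|\theta'|^2$.

(ii) **Testing.** Find a feasible solution, optimal to within $1/(2m^2)$, of the semidefinite program

$$
\max_\Lambda\ \sigma\sum_{i\in J}\kappa(x_i,x_i)-\sum_{i,j\in J}\kappa(x_i,x_j)\quad\text{s.t.}\quad\Lambda(|\theta'|^8)=1.\tag{5}
$$

Here $\Lambda$ acts on forms in $\theta'$, and is extended to forms in $\theta$ through a right inverse. If the value found is at most $-1/(2m^2)$, return $J$.

(iii) **Deleting.** Otherwise remove one $i\in J$, chosen with probability proportional to $\kappa(x_i,x_i)$.

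**Lemma 4.1** (*Selection*). *Every returned set is $\sigma$-spread. Suppose that $V$ contains disjoint $s_l$-spread sets $G_l$ with $s_l\ge|V|/(kA')$ and $\sum_ls_l\ge|V|/A'$. If $|V|\ge64\sigma kA'^2$, then $\mathrm{Select}(V,\sigma)$ fails with probability at most $1/2$.*

### 4.2. Cutting plane framework

Put $R:=\max_i\|\phi(x_i)\|$, $r_0:=\min\{1/R,\sqrt\gamma\}$ and $R_j:=7(R+1)\sqrt{\gamma j}+3$. Let $M$ be the a priori bound on the total number of ellipsoid steps in the stages $j\le2m$ below.

**Algorithm 1: Working set cutting planes for (1)**

For $j=1,2,4,\dots$, run the ellipsoid method [27] from the centered ball of radius $R_j$. End the stage when the volume falls below that of a ball of radius $r_0$. At each center $\theta=(w;b)$:

1. If $\|w\|>7\sqrt{\gamma j}$, cut with this norm constraint and continue.
2. Otherwise choose the label $y$ for which $V:=\{i:y_i=y,\ yf_\theta(x_i)<1\}$ is largest.
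3. Run $\mathrm{Select}(V,64j)$ up to $\lceil\log_2(2M/\zeta)\rceil$ times.
4. If a set $J$ is returned, cut with $\{\vartheta:\sum_{i\in J}(yf_\vartheta(x_i)-1)\ge0\}$.
5. If all runs fail, stop and output $\hat\theta=\theta$. Set $F_{\rm low}=\gamma j/2$ if $j\ge2$, and $F_{\rm low}=0$ if $j=1$.

### 4.3. Approximation and complexity analysis

We count arithmetic operations and square roots at unit cost.

**Theorem 4.1** (*Certified near-global optimality*).

*(i) On every dataset, Algorithm 1 stops after $\big(mN\ln(R+\gamma+1/\gamma)\ln(4/\zeta)\big)^{O(1)}$ operations, and $F_{\rm low}\le F^*$.*

*(ii) Suppose that the data follow Definition 1.2 and $m\ge(NkL^C/\varepsilon)^{C_0}\ln(2/\zeta)$. Then, with probability at least $1-\zeta$,*

$$
F(\hat\theta)\le kL^CF_{\rm low}+9\gamma\varepsilon m .
$$

*In the setting of Proposition 3.1, $L^C$ may be replaced by $((1+\lambda)L)^{C_0}$.*

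**Corollary 4.1** (*Robust learning*). *Let $(x,y)$ have any law whose $x$-marginal is a mixture of $k$ members of $\mathcal G(\lambda,r,\Delta)$. For $B\ge1$, put*

$$
\mathrm{opt}_B:=\inf_{\|w\|\le B,\ b\in\mathbb R}\Pr\big(yf_\theta(x)<1\big).
$$

*Draw $m$ examples, with $m$ as in Theorem 4.1, and let an adversary replace at most $\varepsilon m$ of them. With probability at least $1-2\zeta$, Algorithm 1 with $\gamma=B^2$ gives*

$$
\Pr\big(yf_{\hat\theta}(x)\le0\big)\le kL^C(\mathrm{opt}_B+\varepsilon).
$$

**Remark 4.1.**

- The running time is polynomial in $\ln B$, and $\mathrm{opt}_B$ decreases to the least error $\mathrm{opt}$ of a degree-$D$ threshold function as $B\to\infty$.
- For standard Gaussian features, $\ln B=O_D(\ln(2n/\varepsilon))$ gives $\mathrm{opt}_B\le\mathrm{opt}+\varepsilon$ by [28]. For $\pm1$ features, $\ln B=O(N\ln N)$ gives $\mathrm{opt}_B=\mathrm{opt}$ by Cramer's rule.
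- The proofs use only that the loss takes values in $[0,1]$, vanishes on $(-\infty,0]$, and is at least $1/16$ on $[1/2,\infty)$. They therefore also cover the ramp loss and the $0/1$ soft-margin loss.

## 5. Examples

**Example 5.1** (*Deep generators*). Let $x=G(z)+sg$, where $G$ is any Lipschitz map and $s>0$. This law lies in $\mathcal G(\mathrm{Lip}(G)/s,1,0)$. The width, depth and latent dimension of $G$ play no role. By Caffarelli's contraction theorem [29], this includes every strongly log-concave law with added Gaussian noise.

**Example 5.2** (*Dependent binary features*). Draw $x\in\{\pm1\}^n$ with weight $\exp(x^\top Wx/2+h^\top x)$, where $0\preceq W\preceq(1-c)I$. Then flip each bit independently with probability $\beta\in(0,1/2)$.

As observed in [30], the vector $v=W^{1/2}x+g'$, with $g'$ standard Gaussian, is $c$-strongly log-concave. Given $v$, the bits are independent, with means $(1-2\beta)\tanh((W^{1/2}v+h)_i)$ after flipping. By [29], this is a $\lambda$-source with $\lambda$ depending only on $c$ and $\beta$.

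**Example 5.3** (*Classical models*). The case $\lambda=0$ contains the uniform hypercube and all Gaussian laws. The two Gaussian classes with flipped labels used in the experiments of [2] correspond to $k=2$.

## 6. Conclusion

On noisy outputs of an arbitrary Lipschitz generator, the global minimum of $L_{th}$-SVM can be approximated and certified in polynomial time, within a dimension-free polylogarithmic factor and despite adversarial labels and outliers.

The result is theoretical. The semidefinite programs are large, the exponents have not been optimized, and we report no experiments. Outside the setting of Proposition 3.1, the exponent $C$ grows with $\lambda$. We do not know whether the factor can be made polynomial in $\lambda$ for all degrees.

## Appendix. Proofs of all theorems

### A.1. Proof of Lemma 3.1

Use the norms of counting measure on $J$. Evaluation at $f$ in Definition 3.2, followed by Hölder's inequality, gives

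$$
\|f\|_8\le\sigma^{-1/8}\|f\|_4\le\sigma^{-1/8}\|f\|_1^{1/7}\|f\|_8^{6/7}.
$$

Hence $\|f\|_8\le\sigma^{-7/8}\|f\|_1$. The negative values contribute at most $(\sigma/4)^{7/8}\|f\|_8\le\|f\|_1/2$ to $\|f\|_1$. □

### A.2. Proof of Lemma 3.2

Put $h:=3(1+\lambda^2)q$, $\rho_0:=\alpha/h$, $s:=\lceil2/\rho_0\rceil$ and $t:=\lceil8h/\rho_0^2\rceil$. By Hoeffding's inequality, two random words of $[s]^t$ agree in more than $\rho_0t$ places with probability at most $e^{-4h}$. So there is a code $\mathcal C\subseteq[s]^t$ of size $\lceil e^h\rceil$ with no such pair.

Take independent standard normals $g_{i,j,v}$ and independent uniform indices $\pi(i)\in[t]$. For real and binary coordinates respectively, set

$$
\xi_i(a)=\Psi_i(z)+t^{-1/2}\sum_{j=1}^tg_{i,j,a_j},\qquad
\xi_i(a)=\mathrm{sign}\big(\Psi_i(z)+g_{i,\pi(i),a_{\pi(i)}}\big).
$$

Each coordinate is affine in the $st$ indicators $1\{a_j=v\}$. Let $\psi(a)$ list their monomials of degree at most $4Dr$. This proves (i). Property (ii) holds with $\rho\le\rho_0$ equal to the fraction of agreements.

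For (iii), the set $Z_0:=\{z:\mu_z(B)\ge e^{-q}/4\}$ has probability at least $e^{-q}/4$. By Gaussian concentration, $\mathrm{dist}(z,Z_0)^2\le2q+3$ with probability at least $1/2$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$
\mu_z(B)\ge\mu_{z'}(B)^2\exp(-\lambda^2|z-z'|^2).
$$

Thus $\mu_z(B)\ge e^{-h}$ with probability at least $1/2$.

Fix such a $z$. Each binary value has conditional probability at least $\alpha$. The general hypercontractivity theorem [31, Chapters 10–11] gives $\|T_{\sqrt\rho}f\|_2\le\|f\|_{h/(h-1)}$ for $\rho\le\alpha/h$, where $T_\rho$ averages over a $\rho$-correlated copy.

Two points with distinct indices therefore both lie in $B$ with probability at most $\mu_z(B)^{2-2/h}\le e^2\mu_z(B)^2$. Since $|\mathcal C|\mu_z(B)\ge1$, the second moment method gives a hit with probability at least $1/(1+e^2)\ge1/9$. □

### A.3. Proof of Lemma 3.3

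For each $q\ge q_1$, take $d$ from Lemma 3.2 and set

$$
\tau:=(de^q)^{-d},\qquad\Gamma_q:=d\ln(1+de^q/\tau),\qquad B_q:=10^5q^2\Gamma_q=\mathrm{poly}(q).
$$

Start with $U=\Omega$. A *violation at level $q$* is a polynomial $f$ of degree at most $2Dr$ with

$$
\int_Uf^2\,d\mu\le\mu(\Omega)/B_q,\qquad\mu\{\xi\in U:f^2>1\}>e^{-q}.
$$

While violations exist, take one of the smallest level, and remove from $U$ a set of measure exactly $e^{-q}$ on which $f^2>1$.

*Mass removed at one level.* Let $S_1,\dots,S_T$ be the sets removed at level $q$, in order, with polynomials $f_1,\dots,f_T$. Then $T\le e^q$. Put $K:=e^q\mu(\Omega)/B_q$. For each $i$ we have $\sum_{j>i}\mathbb E_{S_j}f_i^2\le K$.

On at least half of $S_j$, the function $\sum_{i<j}f_i^2$ is at most twice its mean over $S_j$. By Lemma 3.2(iii), some realization of the section meets these halves for all $j$ in a set $I$ with $|I|\ge T/18$. Choose points $\xi_j=\xi(a_j)$ in them. Then

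$$\sum_{i,j\in I,\ i<j}f_i(\xi_j)^2\le2TK.
$$

So at least $T/36$ indices $i\in I$ satisfy $\sum_{j\in I,\,j>i}f_i(\xi_j)^2\le72K$. Call these indices good.

Define

$$
H_i:=\sum_{j\in I,\ j\ge i}\psi(a_j)\psi(a_j)^\top,\qquad e_i:=\psi(a_i)^\top(H_i+\tau I_d)^{-1}\psi(a_i).
$$

The matrix $H_i$ is integral and has trace at most $de^q$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $\tau$.

By Lemma 3.2(i), some $c$ in the range of $H_i$ satisfies $f_i(\xi_j)=\langle c,\psi(a_j)\rangle$ for all $j\in I$ with $j\ge i$. For good $i$, Cauchy–Schwarz gives

$$
f_i(\xi_i)^2\le e_i\,c^\top(H_i+\tau I_d)c\le2e_i\big(f_i(\xi_i)^2+72K\big).
$$

Hence $e_i\ge1/(2+144K)$.

Removing the $i$th term multiplies $\det(H_i+\tau I_d)$ by $1-e_i$. Telescoping gives $\sum_ie_i\le\Gamma_q$. Therefore

$$
Te^{-q}\le72\Gamma_qe^{-q}+5184\,\Gamma_q\,\mu(\Omega)/B_q\le\mu(\Omega)/q^2,
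$$

using $\mu(\Omega)\ge e^{-q/2}$ and $q\ge q_0$.

*The final set.* The total mass removed is at most $\mu(\Omega)/2$. Each level is used finitely often, so either the process stops or the smallest violated level tends to infinity. Let $U$ be the intersection of the successive sets. Dominated convergence gives, for all $f$ and $q\ge q_1$,

$$
\mu\{\xi\in U:f^2>B_q\,\mathbb E_Uf^2\}\le e^{-q}.
$$

Normalize $\mathbb E_Uf^2=1$. Summing these tails yields

$$
\int_Uf^{2q}\,d\mu\le B_q^q+\sum_{j\ge q}B_{j+1}^qe^{-j}\le\mathrm{poly}(q)^q .
$$

This is (3) for one square. Minkowski's inequality extends it to sums. □

### A.4. Proof of Lemma 3.4

By truncation, we may assume that $l$ has bounded coefficients. Introduce copies $\theta_1,\dots,\theta_q$ of $\theta$, and put $\Lambda_q:=\Lambda^{\otimes q}$. Its moment matrix is a Kronecker power of a positive semidefinite matrix. It is thus nonnegative on squares of forms that are quartic in each $\theta_i$.

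Let $G(\omega):=\prod_il(\omega)(\theta_i)^2$, and abbreviate $G=G(\omega)$ and $G'=G(\omega')$. Then $c(\omega,\omega')^q=\Lambda_q(G^2G'^2)$ and $\Lambda_q(G^4)\le1$.

We use the sum-of-squares form of Bonami's inequality [20; 21, Section 4]. For $f$ on a discrete cube and $0\le\rho\le1/\sqrt3$, it states that

$$
(\mathbb Ef^2)^2-\mathbb E(T_\rho f)^4
$$

is a sum of squares of quadratic forms in the values of $f$. Substitute form-valued functions for $f$ and apply $\Lambda_q$. The central limit theorem transfers the resulting inequality to bounded continuous functions on Gaussian space, and $L^4$ approximation extends it to bounded measurable ones. With $H:=T_{1/2}G$, we obtain

$$
\mathbb E\,\Lambda_q(H^4)\le\Lambda_q\big((\mathbb EG^2)^2\big)=\mathbb E\,c(\omega,\omega'')^q .
$$

The form $GG'(G-G')^2$ is a square. Since $(\omega,\omega')$ is exchangeable,

$$
\mathbb E\,\Lambda_q(G^2G'^2)\le\mathbb E\,\Lambda_q(G^3G')=\mathbb E\,\Lambda_q(G^3H).
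$$

Two applications of Cauchy–Schwarz give $\Lambda_q(G^3H)\le\Lambda_q(G^4)^{3/4}\Lambda_q(H^4)^{1/4}$. Jensen's inequality finishes the proof. □

### A.5. Proof of Lemma 3.5

*Step 1: correlation within a section.* Let $X$ count the indices $a$ with $\xi(a)\in S$ in Lemma 3.2. On these indices, the matrix $\hat\kappa(\xi(a),\xi(a'))$ is positive semidefinite, has unit diagonal, and has entries in $[0,1]$. Its rank is at most $d$ by Lemma 3.2(i).

Its squared entries therefore sum to at least $X^2/d$, and at least $X^2/(2d)$ of them are $1/(2d)$ or larger. Since $\mathbb EX\ge|\mathcal C|e^{-q}\ge4d$, the expected number of such off-diagonal entries is at least $(\mathbb EX)^2/(4d)$. Hence some $a\ne a'$ satisfy

$$
\mathbb E\,\hat\kappa(\xi(a),\xi(a'))^q\ge\frac{e^{-2q}}{4d}(2d)^{-q/2}\ge\mathrm{poly}(q)^{-q}.\tag{6}
$$

*Step 2: Gaussian output noise.* Define $v(\xi):=1_S(\xi)\,(u(\xi)/\|u(\xi)\|)^{\otimes q}$. It takes values in a finite-dimensional Hilbert space, with $\|v\|\le1$ and $\langle v(\xi),v(\xi')\rangle=\hat\kappa(\xi,\xi')^q$.

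Let $\beta:=\mathbb E\hat\kappa(\xi,\xi')^q$, where the two sources share $z$ and their vectors $g$ are $\frac12$-correlated. Given $z$, expand $v$ in the product orthonormal basis of $L^2(\mu_z)$.

The pair in (6) damps each basis function by $\rho\le\alpha$ per degree. The new pair damps it by $1/2$ per degree in a real coordinate. In a binary coordinate, the first Hermite coefficient of $\mathrm{sign}(\Psi_i+g_i)$ shows that its factor is at least $e^{-\lambda^2}/\pi\ge\alpha$. Consequently,

$$
\beta\ge\mathrm{poly}(q)^{-q}.\tag{7}
$$

*Step 3: passing through the generator.* Write $g=(g_1+g_2)/\sqrt2$, and put $Y(z,g_1):=\mathbb E[v\mid z,g_1]$. Let $W_j$ be the weight of $v$ at Hermite level $j$ in $g$, averaged over $z$. Then

$$
\sum_jW_j\le1,\qquad\mathbb E\|Y\|^2=\sum_j2^{-j}W_j=\beta .
$$

Jensen's inequality for the probability weights $2^{-j}W_j/\beta$ gives

$$
\mathbb E\|\nabla_{g_1}Y\|_{\rm HS}^2=\sum_jj2^{-j}W_j\le\beta\log_2(1/\beta).
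$$

Now $Y$ is a smooth Lipschitz function of $\Psi(z)+g_1/\sqrt2$ alone. By the chain rule, $\|\nabla_zY\|_{\rm HS}^2\le2\lambda^2\|\nabla_{g_1}Y\|_{\rm HS}^2$ almost everywhere.

The mean Hermite level of $Y$ in the joint variable $(z,g_1)$ equals $\mathbb E\|\nabla Y\|_{\rm HS}^2/\beta$. It is thus at most $(1+2\lambda^2)\log_2(1/\beta)$. Another application of Jensen's inequality yields

$$
\mathbb E\langle Y,T_{1/2}Y\rangle\ge\beta^{2+2\lambda^2}.
$$

View $v$ as a function of $\omega=(z,g_1,g_2)$. Since $Y$ consists of its Hermite terms not involving $g_2$, the same lower bound holds for $\mathbb E\langle v,T_{1/2}v\rangle$.

Apply Lemma 3.4 with $l=1_S\,p(\xi)/\kappa(\xi,\xi)^{1/8}$. It gives

$$
\iint\hat\kappa^q\,d\mu\,d\mu\ge\beta^{8+8\lambda^2}.
$$

Take $q$th roots and use (7). □

### A.6. Proof of Theorem 3.1

Put $Z^2:=\mathbb E_{U\times U}\kappa$. In each argument separately, $\kappa(\xi,\xi')=\Lambda\big((p(\xi)^2p(\xi')^2)^2\big)$ is a sum of squares of polynomials of degree at most $2Dr$. So is its average over the other argument. Applying (3) twice gives

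$$
\|1_{U\times U}\kappa\|_{L^q(\mu\otimes\mu)}\le\mathrm{poly}(q)Z^2\qquad(q\ge q_1).
$$

If $S=\{\xi\in U:\kappa(\xi,\xi)>t\}$ has measure at least $e^{-q}$, then Lemma 3.5 shows that this norm exceeds $t/\mathrm{poly}(q)$. Hence

$$
\mu\{\xi\in U:\kappa(\xi,\xi)>q^CZ^2\}\le e^{-q}\qquad(q\ge q_1).
$$

Since $\mu(U)\ge e^{-q_1}$,

$$
\mathbb E_U\kappa(\xi,\xi)\le\Big(q_1^C+\sum_{q\ge q_1}(q+1)^Ce^{q_1-q}\Big)Z^2=\mathrm{poly}(q_1)Z^2.\qquad\square
$$

### A.7. Proof of Theorem 3.2

*A population model for $S$.* Let $\mathcal A$ consist of the intersections of three sets of the form $\{f>0\}$ or $\{f\ge0\}$, with $\deg f\le8D$. Its VC dimension is $O(N^8)$. Let $\mathcal H$ be the absolutely convex hull of its indicators.

Put $\iota:=(\varepsilon/(AN))^{C_1}$ for a large absolute constant $C_1$. Symmetrization, contraction, the VC bound and bounded differences [32] show that, with probability at least $1-\zeta$,

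$$
\frac1m\sum_{i=1}^mh_+(x_i)\le\int h_+\,d\nu+\iota\qquad\text{for all }h\in\mathcal H.
$$

The rest of the argument is deterministic.

Fix $S$. For each $h\in\mathcal H$, the choice $\chi=1_{\{h>0\}}$ satisfies $m^{-1}\sum_{i\in S}h(x_i)-\int\chi h\,d\nu\le\iota$. The functions $0\le\chi\le1$ form a weak-* compact convex set, so by the minimax theorem one $\chi$ works for all $h$. Thus

$$
\Big|\frac{|\{i\in S:x_i\in B\}|}{m}-\int_B\chi\,d\nu\Big|\le\iota\qquad(B\in\mathcal A).\tag{8}
$$

By thresholding the unused real coordinate, we can write $e^{-\Delta}\chi\nu$ as the image under $P$ of $\mu$ restricted to a set $\Omega$. Here $\mu(\Omega)\ge e^{-\Delta}\varepsilon/2$. Theorem 3.1 gives a measure $\nu'\le\chi\nu$, of mass $a\ge|S|/(4m)$, whose normalized expectation $\mathbb E'$ satisfies

$$
\mathbb E'\|u\|^2\le AZ^2,\qquad Z:=\|\mathbb E'u\|,\qquad\text{for every }\Lambda.
$$

*Truncation.* Let $W$ be the smallest subspace containing $\phi(x)$ almost surely under $\nu'$. Choose linear coordinates $v(x)$ on $W$ with $\mathbb E'vv^\top=I$. When $\phi(x)\in W$, we have $p(x)=\langle\theta',v(x)\rangle$, with $\theta'$ linear in $\theta$.

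Since $\mathbb E'p^4-|\theta'|^4=\mathbb E'(p^2-|\theta'|^2)^2$, inequality (2) gives $\Lambda(|\theta'|^8)\le Z^2$. So quartic monomials in $\theta'$ have seminorm at most $Z$, and $|\Lambda|\le Z^2$ on monomials of degree 8.

Let $B_0:=\{x:\phi(x)\in W,\ |v(x)|^2\le4AN\}$. Its complement has normalized measure at most $1/(4A)$. Cauchy–Schwarz gives

$$
\Big\|\int_{B_0}u\,d\nu'\Big\|\ge aZ/2,\qquad\int_{B_0}\|u\|^2\,d\nu'\le aAZ^2.\tag{9}
$$

*Returning to the sample.* Put $Y:=1_{B_0}\,(v^{\otimes4},v^{\otimes8})$, so that $|Y|\le Y_0:=2(4AN)^4$. For a unit vector $e$ and $t>0$, the set $\{\langle e,Y\rangle>t\}$ belongs to $\mathcal A$. Integrating (8) over $t$ gives

$$
\Big\langle e,\int Y\,d\nu'\Big\rangle\le\int\langle e,Y\rangle_+\,\chi\,d\nu\le\frac1m\sum_{i\in S}\langle e,Y(x_i)\rangle_++\iota Y_0 .
$$

By separation, $\int Y\,d\nu'$ lies within $\iota Y_0$ of $m^{-1}\sum_{i\in S}t_iY(x_i)$ for some $t\in[0,1]^S$. Among vectors $t$ giving this sum, an extreme point has at most $2N^8$ fractional entries.

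Let $G:=\{i\in S:t_i=1,\ x_i\in B_0\}$. By the choice of $\iota$ and $m$,

$$
\Big|\frac1m\sum_{i\in G}Y(x_i)-\int Y\,d\nu'\Big|\le\Big(\iota+\frac{2N^8}{m}\Big)Y_0\le\frac a{4N^8}.
$$

Together with (9) and the monomial bounds, this gives, for every $\Lambda$,

$$
\Big\|\sum_{i\in G}u(x_i)\Big\|\ge maZ/4,\qquad\sum_{i\in G}\|u(x_i)\|^2\le2maAZ^2.
$$

So $G$ is nonempty and $ma/(32A)$-spread. Finally, $ma\ge|S|/4$. □

### A.8. Proof of Proposition 3.1

Without binary coordinates, A.2 and A.3 apply with $\alpha=1/2$. They give (3) with the factor $((1+\lambda)q)^{C_0}$ and with $q_0=O(\ln(2+\lambda))$.

Let $\bar\xi:=\mathbb E_U\xi$. Let $H$ be the span of the eigenvectors of the covariance on $U$ with eigenvalue at most $1/8$. On half of $U$, we have $|\Pi_H(\xi-\bar\xi)|^2\le\dim H/4$. Given $z$, this event has probability at most $e^{-\dim H/4}$ by the chi-square lower tail. Hence $\dim H=O(q_1)$.

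Write $p=p_1+p_2$, where $p_1$ is affine in $\Pi_H\xi$ and $p_2=\langle v,\xi-\bar\xi\rangle$ with $v\perp H$. These parts are orthogonal on $U$. Therefore, as quadratic forms in $\theta$,

$$
|v|^2\le8\,\mathbb E_Up^2,\qquad p_1(\xi)^2\le Q(\xi)\,\mathbb E_Up^2,
$$

where $Q$ sums the squares of an $L^2(U)$-orthonormal basis of the affine functions of $\Pi_H\xi$.

Put $Z^2:=\mathbb E_{U\times U}\kappa$. By (2), $\Lambda((\mathbb E_Up^2)^4)\le Z^2$. Since $\mathbb E_UQ=\dim H+1$, inequalities (2) and (3) give $\mathbb E_U\Lambda(p_1^8)\le((1+\lambda)q_1)^{C_0}Z^2$.

The function $y\mapsto\Lambda(\langle v,y\rangle^8)$ has a positive semidefinite Hessian, so its eighth root $\mathfrak n$ is a seminorm. By (2), $\mathfrak n(y)\le\sqrt8\,Z^{1/4}|y|$.

Let $\mathsf J$ be the Jacobian of $\xi$ in $(z,g)$, and let $g'$ be an independent Gaussian vector. Pisier's inequality [33] and (2) give

$$
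\mathbb E\,\mathfrak n(\xi-\mathbb E\xi)^8\le(\pi/2)^8\,\mathbb E\,\mathfrak n(\mathsf Jg')^8=105(\pi/2)^8\,\mathbb E\Lambda(|\mathsf J^\top v|^8)\le C_0(1+\lambda)^8Z^2.
$$

By Gaussian concentration, the average over $U$ is at most $C_0(1+\lambda)^8q_1^4Z^2$. By Jensen's inequality, recentering at $\bar\xi$ costs only a constant. This bounds $\mathbb E_U\Lambda(p_2^8)$.

Finally, $2^7(p_1^8+p_2^8)-p^8$ is a nonnegative binary form in $p_1,p_2$, and hence a sum of squares. □

### A.9. Proof of Lemma 4.1

If $J$ is returned, the optimum of (5) is nonpositive. A pseudo-expectation with $\Lambda(|\theta'|^8)=0$ vanishes on all forms in $\theta'$. So $J$ is $\sigma$-spread.

By (2), each feasible $\Lambda$ has $\sum_{i,j\in J}\kappa(x_i,x_j)\ge1/m^2$. At a deletion step we therefore have

$$
\sum_{i,j\in J}\kappa(x_i,x_j)\le2\sigma\sum_{i\in J}\kappa(x_i,x_i).\tag{10}
$$

Call $G_l$ *alive* while at most $s_l/4$ of its indices have been deleted. By Cauchy–Schwarz and spreadness, the deleted part of $\sum_{G_l}u(x_i)$ then has at most half the norm of the whole sum. Thus

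$$
\sum_{i\in G_l\cap J}\kappa(x_i,x_i)\le\frac4{s_l}\Big\|\sum_{i\in G_l\cap J}u(x_i)\Big\|^2 .
$$

Sum over the alive sets, and use $\kappa\ge0$ and (10). The next deletion falls in an alive set with probability at most $8\sigma kA'/|V|$. The expected number of such deletions is at most $8\sigma kA'$.

Failure requires more than $\sum_ls_l/4\ge|V|/(4A')$ of them. Markov's inequality bounds its probability by $32\sigma kA'^2/|V|\le1/2$. □

### A.10. Proof of Theorem 4.1

(i) Suppose that $F(\theta^*)\le\gamma j$ for some $\theta^*$. We show that stage $j$ cannot end without an output.

Since $\ell_{th}\ge1/16$ on $[1/2,\infty)$, the vector $\theta^\circ:=4\theta^*$ has margin at least 2 on all but $16j$ examples. It also has $\|w^\circ\|\le\sqrt{32\gamma j}$. Clipping $|b^\circ|$ at $2+R\|w^\circ\|$ preserves these properties.

The ball of radius $r_0$ around $\theta^\circ$ lies in the initial ball. Each $\vartheta$ in it satisfies the norm constraint and has margin at least 1 on all but $16j$ examples.

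By Lemma 3.1, applied to $yf_\vartheta-1$ with $\sigma=64j$, every cut retains this ball. Every cut excludes the current center. The volume therefore never reaches the stopping threshold, and the stage must produce an output.

It follows that a stage $j$ without output certifies $F^*\ge\gamma j$. This proves $F_{\rm low}\le F^*$. Since $F(0)\le\gamma m$, the algorithm stops at some $j\le2m$.

Each stage has $O(N^2\ln(R_j/r_0))$ steps, and each call of Select solves (5) at most $m$ times. The feasible set of (5) has dimension $N^{O(1)}$ and moments bounded by 1. Within its affine hull, it contains a ball of radius $N^{-O(1)}$ around the normalized Gaussian moment functional. The objective has polynomially bounded coefficients. So (5) is solvable to the required accuracy in polynomially many operations [27].

(ii) Apply Theorem 3.2, with parameters $\varepsilon/k$ and $\zeta/(2k)$, to the uncorrupted sample of each group of size at least $\varepsilon m/k$. With probability at least $1-\zeta/2$, all its conclusions hold with $A=L^C$.

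Consider any $V$ with $|V|\ge4\varepsilon m$. At least $3|V|/4$ of its feature vectors are uncorrupted. The groups that contribute at least $|V|/(4k)$ of these account for at least $|V|/2$ in total. Theorem 3.2 thus supplies the sets required in Lemma 4.1, with $A'=512A$.

By Lemma 4.1 and a union bound over the ellipsoid steps, except with probability $\zeta/2$ the output step has

$$
|V|\le4\varepsilon m+4096\,jkA'^2 .
$$

At most $2|V|$ examples have nonzero loss, so $F(\hat\theta)\le25\gamma j+2\gamma|V|$. Since $\gamma j\le\gamma+2F_{\rm low}$,

$$
F(\hat\theta)\le kL^C(F_{\rm low}+\gamma)+8\gamma\varepsilon m .
$$

The assumption on $m$ gives $kL^C\le\varepsilon m$, which proves the bound. In the linear case, use Proposition 3.1 in place of Theorem 3.1 in A.7. □

### A.11. Proof of Corollary 4.1

Conditioning on the mixture components puts the data in the form of Definition 1.2.

Fix a comparator with $\|w\|\le B$ and margin error at most $\mathrm{opt}_B+\varepsilon$. By Hoeffding's inequality, with probability at least $1-\zeta/2$, its margin error on the corrupted sample is at most $\mathrm{opt}_B+3\varepsilon$. Hence $F^*\le\gamma m(\mathrm{opt}_B+4\varepsilon)$.

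The training error of $\hat\theta$ is at most $16F(\hat\theta)/(\gamma m)$, which Theorem 4.1 bounds by $kL^C(\mathrm{opt}_B+\varepsilon)$. Restoring the replaced examples adds at most $\varepsilon$. The classifiers have VC dimension at most $N$, so passing to the population adds at most $\varepsilon$ more, with probability at least $1-\zeta/2$. □
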